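# The Limits of Precision: Sample Complexity of Structure Recovery in Unweighted Graph Matérn Fields

Claude

*Autonomous unpublished manuscript*

### From Covariance Powers to a Single Snapshot

## Abstract

Networked systems are often observed only a few times, and sometimes once. Santos, Santos, Rodrigues and Moura showed that, under weak latent coupling, a power of the population covariance of a graph Matérn field reveals its graph. We determine how many samples the graph requires. Consider Gaussian Matérn fields with known exponent $\alpha\ne0$, scale parameter $\kappa$ and noise level, on unweighted graphs with $N$ nodes and degrees between $1$ and $d$, where $d\ge3$. For large $N$, the minimax sample size for exact recovery is, up to absolute constants,

$$1+\frac{d^2\log N}{\gamma^2}+\frac{d^{3/2}\log(eN/d)}{\gamma},\qquad \gamma=\frac{|\alpha|}{1+\kappa^2}.$$

The upper bound is attained by exhaustive search. In particular, the threshold at which a *single snapshot* determines the whole graph is $\gamma\asymp d^{3/2}\log(eN/d)$. Powers of the empirical covariance behave in the opposite way. For $\alpha>0$, thresholding them requires $\Omega(\min\{N,2^\alpha\})$ samples in the worst case, even if an oracle picks the power, the ridge regularization and the threshold.

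## 1 Introduction

The behavior of a complex system is shaped by an interaction graph that is seldom measured directly. It has to be inferred from snapshots of the states of the nodes, and in many applications there are far fewer snapshots than nodes.

Santos et al. [1] approach this problem through the powers of the covariance matrix. For a graph Matérn field of exponent $\alpha$, they prove that the power $-1/\alpha$ separates connected from disconnected pairs, even when some weakly coupled nodes are hidden. Their theorem concerns the population covariance. Their pipeline uses empirical covariances, and in its one-shot version it takes a power of a regularized rank-one matrix built from one sample.

This leaves a quantitative question open: how far can the amount of data be reduced before the structure is lost? A lower bound should apply to every estimator. A matching upper bound cannot rely on the usual neighborhood regressions, since for $\alpha\neq1$ the field is in general not Markov with respect to its graph.

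We answer the question for unweighted graphs. The answer depends on the smoothness of the field. A smooth field has very little energy in its high-frequency modes, so each snapshot nearly satisfies many linear constraints that depend on the graph. Beyond a threshold, the constraints in one snapshot identify every edge. The empirical covariance, on the other hand, is dominated by the low-frequency modes, and these can conceal the same information from all of its powers.

Our contributions are the following. All concern Gaussian fields, and the graph to be recovered is unweighted and has no isolated nodes.

- **Minimax Sample Complexity.** For known parameters, we prove lower and upper bounds that match up to absolute constants, simultaneously in $N$, $d$, $\alpha$ and $\kappa$ (Theorem 1). The single-snapshot threshold is $\gamma\asymp\log N$ for bounded degree and $\gamma\asymp N^{3/2}$ for unrestricted degree.
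- **Partial Observability.** The upper bound persists under the latent-coupling hypothesis of [1] for $\alpha>1$, provided $\gamma$ exceeds $d$ times a logarithmic factor (Theorem 2).
- **A Limit on Covariance Powers.** For fixed $d\ge3$ and $\kappa$, and $\alpha$ a large multiple of $\log N$, covariance powers need $\Theta(N)$ snapshots in the worst case, although one is enough (Theorem 3).
- **Unknown Exponent.** For fixed, known $d$ and $\kappa$, one snapshot suffices even if the exponent and the noise level are unknown within wide ranges, provided $\alpha$ is at least a large multiple of $\log N$ (Theorem 4).

## 2 Related work

### 2.1 Sample Complexity of Structure Learning

At $\alpha=1$ the Matérn field is an attractive Gaussian graphical model. Wang, Wainwright and Ramchandran [2] proved lower bounds for learning Gaussian graphical models, and Misra, Vuffray and Lokhov [3] gave upper bounds free of condition numbers. The closest earlier result is due to Kelner, Koehler, Meka and Moitra [4]. They showed that attractive models whose edges have partial correlation at least $\theta$ have optimal sample complexity $\Theta(\theta^{-2}\log N)$. Here $\theta\ge\gamma/d$, so their theorem already gives our upper bound at $\alpha=1$. Recent converse bounds with latent variables [5] also concern the support of a precision matrix.

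For other exponents, the support of the precision matrix is in general not the graph. We know of no earlier minimax rate in that setting.

Dagan, Daskalakis, Dikkala and Kandiros [6] estimate Ising models from one sample, with an error governed by the metric entropy of the model class. Our single-snapshot result gives exact recovery over all graphs of a given maximum degree.

### 2.2 Matérn Fields and Filtered Graph Signals

Graph Matérn fields were introduced by Borovitskiy et al. [7]. We use the degree-weighted version of [1]. Methods for diffused graph signals [8, 9] recover the graph from estimated eigenvectors of the covariance. Li, Werner and Low [10] give bounds for learning a graph from linear measurements in which both input and output are seen. Here the input is unobserved noise.

### 2.3 Origins of the Tools

Estimation by robust pairwise tests goes back to Le Cam and Birgé [11]. We analyze the tests through the affine-invariant geometry of positive definite matrices [12], which [1] uses empirically. Bounding the capacity of a trace-norm ball by duality with signed matrices is an idea from learning theory; see Srebro and Shraibman [13]. We combine it with Pajor's lemma [14] and the signings of Marcus, Spielman and Srivastava [15] to avoid logarithmic losses. Gupta et al. [16] count graphs under a different, Fourier-analytic, constraint.

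## 3 Problem formulation

Let $\mathcal G_{N,d}$ be the set of simple graphs on $\{1,\dots,N\}$ with all degrees between $1$ and $d$. For $G\in\mathcal G_{N,d}$ with adjacency matrix $A_G$ and degree matrix $D_G$, set

$$\mathcal L_G=(1+\kappa^2)D_G-A_G,\qquad\text{so that}\qquad \kappa^2I\preceq\mathcal L_G\preceq(2+\kappa^2)d\,I. \tag{1}$$

Isolated nodes are excluded because they make $\mathcal L_G$ singular. A *snapshot* of the Matérn field is $\mathbf y=\mathcal L_G^{-\alpha/2}\mathbf x$ with $\mathbf x\sim\mathcal N(0,\sigma^2I)$. Its covariance is

$$C_G=\sigma^2\mathcal L_G^{-\alpha}.$$

A common weight on all edges can be absorbed into $\sigma$. An estimator receives $n$ independent snapshots, arranged as the columns of $Y\in\mathbb R^{N\times n}$, and must return $G$. Except in Theorem 4, it knows $\alpha\neq0$, $\kappa>0$, $\sigma>0$ and $d$. We write $\gamma=|\alpha|/(1+\kappa^2)$ throughout.

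**Structural consistency.** A symmetric matrix $F$ is *structurally consistent* for $G$ if, in one of the matrices $F$, $-F$ or $(|F_{ij}|)$, every edge entry strictly exceeds every off-diagonal non-edge entry. This covers both sign conventions and the thresholding of magnitudes used in [1].

**Model error.** A covariance $\Sigma$ is *$\eta$-close* to $C$ if $e^{-\eta}C\preceq\Sigma\preceq e^{\eta}C$.

## 4 Sample Complexity of Structure Recovery

The following count suggests the answer. Describing a typical $d$-regular graph takes about $Nd\log(eN/d)$ bits. Its nontrivial adjacency eigenvalues are $O(\sqrt d)$, so the log-variances of the nonconstant modes of the field lie in an interval of length $O(\gamma/\sqrt d)$. One snapshot therefore carries $O(N\min\{\gamma^2/d,\gamma/\sqrt d\})$ bits about the graph. Our main result shows that, apart from a logarithm for dense graphs, this count is exact in order.

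**Theorem 1 (Minimax sample complexity).** *There are absolute constants $c_1,c_2,N_0>0$ with the following property. Let $N\ge N_0$, $3\le d\le N-1$, $\alpha\ne0$ and $\kappa,\sigma>0$, and put*

$$n_\star=\frac{d^2\log N}{\gamma^2}+\frac{d^{3/2}\log(eN/d)}{\gamma}.$$

*(a) If $n\le c_1n_\star$, every estimator fails with probability greater than $1/3$ on some $G\in\mathcal G_{N,d}$.*

*(b) If $n\ge c_2n_\star$, the estimator of Section 5 recovers each $G\in\mathcal G_{N,d}$ with probability at least $1-N^{-10}$. This remains true if the snapshots are drawn from $\mathcal N(0,\Sigma)$ for an unknown $\Sigma$ that is $\eta$-close to $C_G$, with $\eta=\gamma/(32d)$.*

Since $\log N\le2\sqrt d\log(eN/d)$ (see Appendix A.1), the case $n=1$ reads as follows.

**Corollary 1 (Single-snapshot threshold).** *In the setting of Theorem 1, one snapshot suffices if $\gamma\ge c_3\,d^{3/2}\log(eN/d)$, where $c_3$ is absolute. It does not suffice if $\gamma\le c_1\,d^{3/2}\log(eN/d)$.*

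The tolerance in part (b) covers correlated Gaussian driving noise whose covariance is $\eta$-close to $\sigma^2I$. Alternatively, it covers white Gaussian sensor noise of variance up to $(e^\eta-1)\lambda_{\min}(C_G)$. For fixed $d$ and $\kappa$, with $\alpha$ a large multiple of $\log N$, a signal-to-noise ratio polynomial in $N$ is thus enough. The tolerance also accommodates latent nodes.

**Theorem 2 (Recovery under partial observability).** *Let $\alpha>1$. Consider the Matérn field of a graph on $\mathcal S\cup\mathcal S'$ with nonnegative weight matrix $A$, no self-loops and no isolated nodes. Let $m$ and $M$ be the smallest and largest eigenvalues of $\mathcal L=(1+\kappa^2)\operatorname{diag}(A\mathbf 1)-A$. Suppose that $A_{\mathcal S}=A_G$ for some $G\in\mathcal G_{N,d}$, and that every node of $\mathcal S$ has at most $q\ge1$ neighbors in $\mathcal S'$. If*

$$\|A_{\mathcal S\mathcal S'}\|\le\frac m\alpha\Big(\frac mM\Big)^{\alpha}\qquad\text{and}\qquad\gamma\ge32d\log\big(1+2(2+\kappa^2)\sqrt q\big), \tag{2}$$

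*then the guarantee of Theorem 1(b) holds for snapshots of $\mathbf y_{\mathcal S}$.*

The first condition in (2) is invariant under rescaling all weights. It follows from the hypothesis of [1, Theorem 2], which requires $\|A_{\mathcal S\mathcal S'}\|<(1-\rho)^{\alpha+1}/(\alpha M^\alpha)$, where $\rho=\rho(I-\mathcal L)$ and $1-\rho\le m$. If $\kappa\le1$ and $q\le N$, the second condition holds throughout the single-snapshot regime, after enlarging $c_3$. In that regime, one sample can replace the population covariance used in [1].

Theorems 1 and 2 are proved in Appendix B.

**Remark.** The main difficulty is that two graphs can differ in many edges but in few spectral directions. A union bound organized by the number of differing edges gives only $d^2\log N/\gamma$ for the second term of $n_\star$. We count competitors by the singular values of their difference from $G$ instead (Lemma 4). In particular, we show that at most $2\exp\big(O(T\sqrt d\log(eN/d))\big)$ members of $\mathcal G_{N,d}$ lie within trace-norm distance $T$ of a given one.

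## 5 Methodology

### 5.1 A robust test between two covariances

Let $C,C'\succ0$ and $\eta\ge0$, and let $e^{t_1},\dots,e^{t_N}$ be the eigenvalues of $C^{-1}C'$. Choose an invertible $B$ with

$$BCB^\top=\operatorname{diag}(e^{-t_i/2}),\qquad BC'B^\top=\operatorname{diag}(e^{t_i/2}).$$

Define

$$\tau_i=\operatorname{sgn}(t_i)\big(|t_i|/2-\eta\big)_+,\qquad Q(\mathbf y)=\sum_i\big((B\mathbf y)_i^2\sinh\tau_i-\tau_i\big). \tag{3}$$

The test selects $C'$ if the sum of $Q$ over the snapshots is nonnegative, and $C$ otherwise. For $\eta=0$ this is the likelihood-ratio test. For $\eta>0$ it discounts differences that model error could explain.

### 5.2 The estimator

Run the test, with $\eta=\gamma/(32d)$, once for each unordered pair $\{C_G,C_{G'}\}$ with $G\neq G'$ in $\mathcal G_{N,d}$. At most one graph wins all of its tests. Return that graph if it exists, and an arbitrary graph otherwise. This is an exhaustive search, and we make no claim of computational efficiency.

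## 6 Further Results

We now examine the two ingredients of the pipeline in [1]: the use of covariance powers, and the selection of the exponent from data. The proofs are in Appendix C.

### 6.1 Performance of Covariance Powers

Let $\widehat C=YY^\top/n$. For any $f:[0,\infty)\to\mathbb R$, the range of $f(\widehat C)-f(0)I$ lies in the column space of $Y$. Hence $f(\widehat C)$ has the form

$$F=\Lambda+Y\Theta Y^\top,\qquad\Lambda\text{ diagonal},\quad\Theta\text{ symmetric}. \tag{4}$$

This includes $(\widehat C+\varepsilon I)^\beta$ for all $\varepsilon>0$ and $\beta\in\mathbb R$, as well as powers of the pseudoinverse.

**Theorem 3 (Sample complexity of covariance powers).** *Let $\alpha>0$. There are absolute constants $c_4,c_5>0$ such that the following hold.*

*(a) If $1\le n\le c_4\min\{N,2^\alpha\}$, there is a $G\in\mathcal G_{N,3}$ for which, with probability at least $0.9$, no matrix of the form (4) is structurally consistent.*

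*(b) If $\gamma>4d$ and $n\ge c_5N$, then for each $G\in\mathcal G_{N,d}$ the matrix $\widehat C^{-1/\alpha}$ is structurally consistent with probability at least $1-2e^{-N}$.*

For fixed $d\ge3$ and $\kappa$, and $\alpha\ge1$, the optimal sample size is $\Theta(1+\alpha^{-1}\log N)$. As $\alpha$ grows to a large multiple of $\log N$, it falls to one, while the worst-case requirement of covariance powers reaches $\Theta(N)$. This comparison concerns structural consistency and says nothing about classification accuracy.

The example in part (a) exploits unequal node variances, and the theorem does not cover standardizing the data first. For dense graphs, standardization cannot remove the need for $\Omega(N)$ snapshots. Suppose a threshold on the signed entries of a diagonal-plus-rank-$n$ matrix recovers $G$. Then an off-diagonal $\lfloor N/2\rfloor\times\lfloor N/2\rfloor$ block of $G$ has sign-rank at most $n+1$. For almost every graph this forces $n=\Omega(N)$, by the sign-rank bound of Alon, Frankl and Rödl [17].

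### 6.2 Learning without the Exponent

**Theorem 4 (Unknown exponent and noise level).** *Fix $d\ge3$ and $\kappa>0$. There are a constant $c_{d,\kappa}$ and an estimator depending only on $N,d,\kappa$ with the following property. Whenever $c_{d,\kappa}\log N\le\alpha\le N$ and $|\log\sigma|\le N^2$, it recovers each $G\in\mathcal G_{N,d}$ from one fully observed snapshot with probability at least $1-1/N$.*

By Corollary 1, the order $\log N$ cannot be lowered even when $\alpha$ and $\sigma$ are known.

## 7 Concluding Remarks

For unweighted graphs, Theorem 1 determines up to constants how far the population guarantee of [1] can be pushed toward small samples. One-shot recovery is possible for sufficiently smooth fields, but covariance powers do not achieve it.

Two questions remain open. The first is whether a polynomial-time method can recover bounded-degree graphs from one snapshot at $\alpha=O(\log N)$. The second is the sample complexity when the edges carry unknown real weights. Our lower bound applies to any weighted class containing $\mathcal G_{N,d}$, but our upper bound uses discreteness.

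## Appendix A. Preliminary Formalism

### A.1 Notation

For a symmetric matrix $X$, we write $s_i(X)$ for its singular values and $\|X\|$, $\|X\|_F$, $\|X\|_1$ for its operator, Frobenius and trace norms. Also $\langle W,X\rangle=\operatorname{tr}(WX)$ and $x_+=\max\{x,0\}$. The symbols $\gtrsim$, $\lesssim$ and $\asymp$ hide absolute constants. Define

$$u=\log(eN),\qquad v=\sqrt d\log(eN/d),\qquad h(s)=\min\{us^2,vs\},\qquad H(X)=\sum_ih(s_i(X)).$$

Since $\log(eN/d)\ge1$, we have $u\le(1+\log d)\log(eN/d)\le2v$.

### A.2 Auxiliary Bounds

We use the following published results.

- **(F1)** For $C,C'\succ0$ and every unitarily invariant norm, $|||\log C'-\log C|||\le|||\log(C^{-1/2}C'C^{-1/2})|||$ [12].
- **(F2)** If $|||X|||\le|||X'|||$ for every unitarily invariant norm, then $\sum_i\phi(s_i(X))\le\sum_i\phi(s_i(X'))$ for every convex nondecreasing $\phi$ on $[0,\infty)$ [18, Chapters II and IV].
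- **(F3)** If $X$ is symmetric and $V\succ0$, the eigenvalues of $V^{1/2}XV^{1/2}$ are $\theta_i\lambda_i(X)$ for some $\theta_i\in[\lambda_{\min}(V),\lambda_{\max}(V)]$ (Ostrowski; [19, Theorem 4.5.9]).
- **(F4)** A finite family $\mathcal F$ of sets shatters at least $|\mathcal F|$ sets [14]. Here $E$ is *shattered* if every subset of $E$ equals $E\cap F$ for some $F\in\mathcal F$.
- **(F5)** The edges of a bipartite graph of maximum degree at most $\Delta$ can be signed so that the signed adjacency matrix has operator norm at most $2\sqrt\Delta$ [15].
- **(F6)** There is an absolute $c_*\ge1$ such that, for all large even $p$ and all $3\le r\le p/2$, at least half of the $r$-regular graphs on $p$ labeled nodes have all nontrivial adjacency eigenvalues of modulus at most $c_*\sqrt r$ [20, 21]. For $r=3$ the bound can be taken to be $2.9$ [22].

**Lemma 1 (Integer matrices).** *If $X\neq0$ is a symmetric integer matrix with singular values $s_i$, then $H(X)\ge u/2$ and $\sum_{s_i\ge1/2}h(s_i)\ge H(X)/2$.*

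*Proof.* Since $\|X\|\ge1$, we have $H(X)\ge\min\{u,v\}\ge u/2$.

Let $k$ be the rank of $X$. Up to sign, the product of the nonzero eigenvalues is a coefficient of the characteristic polynomial, so it is a nonzero integer. The AM–GM inequality gives $\sum_is_i\ge k$. Hence $\sum_{s_i<1/2}s_i\le k/2\le\sum_{s_i\ge1/2}s_i$. As $h(s)/s$ is nondecreasing,

$$\sum_{s_i<1/2}h(s_i)\le2h(\tfrac12)\sum_{s_i<1/2}s_i\le2h(\tfrac12)\sum_{s_i\ge1/2}s_i\le\sum_{s_i\ge1/2}h(s_i).\qquad\blacksquare$$

**Lemma 2 (From graphs to covariances).** *For $G,G'\in\mathcal G_{N,d}$ and every unitarily invariant norm,*

$$|||\log C_{G'}-\log C_G|||\ge\frac{\gamma}{4d}\,|||A_{G'}-A_G|||.$$

*Proof.* Write $\mathcal L=\mathcal L_G$ and $\mathcal L'=\mathcal L_{G'}$. Differentiating $\mathcal L^x(\mathcal L')^{1-x}$ in $x$ gives

$$\mathcal L-\mathcal L'=\int_0^1\mathcal L^x(\log\mathcal L-\log\mathcal L')(\mathcal L')^{1-x}\,dx.$$

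By (1), $|||\mathcal L-\mathcal L'|||\le2(1+\kappa^2)d\,|||\log\mathcal L-\log\mathcal L'|||$. The matrix $A_{G'}-A_G$ is the off-diagonal part of $\mathcal L-\mathcal L'$. Taking the diagonal part is a contraction, so $|||A_{G'}-A_G|||\le2|||\mathcal L-\mathcal L'|||$. Finally, $\log C_{G'}-\log C_G=\alpha(\log\mathcal L-\log\mathcal L')$. $\blacksquare$

## Appendix B. Sample Complexity for Fractional Fields

### B.1 The Lower Bound

**Lemma 3 (Information in a snapshot).** *Let $p\le N-2$ and $1\le r\le d$. Let $\mathcal H$ be a family of at least $8$ $r$-regular graphs on $p$ nodes, whose adjacency eigenvalues on $\mathbf 1^\perp$ have modulus at most $\lambda\le0.99r$. An estimator with error at most $1/3$ on all of $\mathcal G_{N,d}$ needs*

$$n\gtrsim\frac{\log|\mathcal H|}{p}\max\Big\{\Big(\frac r{\gamma\lambda}\Big)^2,\ \frac r{\gamma\lambda}\Big\}.$$

*Proof.* Extend each member of $\mathcal H$ to a graph in $\mathcal G_{N,d}$ by placing one fixed path on the remaining nodes. Let $\mathcal U$ be the space of vectors supported on the first $p$ nodes whose entries sum to zero. The resulting covariances all leave $\mathcal U$ invariant, and they agree on $\mathcal U^\perp$. On $\mathcal U$, the logarithms of their eigenvalues lie in a common interval $[a-\delta,a]$, where

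$$\delta=|\alpha|\log\frac{(1+\kappa^2)r+\lambda}{(1+\kappa^2)r-\lambda}\le\frac{2\gamma\lambda}{r-\lambda}\le\frac{200\gamma\lambda}r.$$

Let $C_0$ equal $e^aI$ on $\mathcal U$ and the common covariance on $\mathcal U^\perp$. For each graph $G$ in the family there are $x_i\in[0,\delta]$ such that

$$\mathrm{KL}\big(\mathcal N(0,C_G)\,\|\,\mathcal N(0,C_0)\big)=\frac12\sum_{i=1}^{p-1}(e^{-x_i}-1+x_i)\le\frac p2\min\{\delta^2,\delta\}.$$

For $G$ uniform on the family, the mutual information between $G$ and $Y$ is therefore at most $\frac{np}2\min\{\delta^2,\delta\}$. By Fano's inequality it is at least $\frac23\log|\mathcal H|-\log2\ge\frac13\log|\mathcal H|$. $\blacksquare$

**Proof of Theorem 1(a).** We apply Lemma 3 to two families.

*Expanders.* Let $p\in\{N-2,N-3\}$ be even. If $d\ge4c_*^2$, take $r=\min\{d,\lfloor p/100\rfloor\}$ and $\lambda=c_*\sqrt r$. Otherwise take $r=3$ and $\lambda=2.9$. For large $N$, both cases give $r\asymp d$, $r\le p/100$, $\lambda\lesssim\sqrt r$ and $\lambda\le0.99r$. By (F6), we can let $\mathcal H$ contain at least half of all $r$-regular graphs on $p$ nodes.

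To count these, put $k=p/2$ and choose $r$ disjoint perfect matchings of $K_{k,k}$ in succession. At each step the remaining graph is regular of degree at least $k-r$. A doubly stochastic $k\times k$ matrix has permanent at least $k!/k^k\ge e^{-k}$ [23], so there are at least $((k-r)/e)^k$ choices at each step. Each union arises at most $r^{rk}$ times. The number of $r$-regular graphs is thus at least

$$\Big(\frac{k-r}{er}\Big)^{rk}\ge\Big(\frac p{6r}\Big)^{rp/2}.$$

Hence $\log|\mathcal H|\gtrsim pd\log(eN/d)$, and Lemma 3 yields

$$n\gtrsim\frac{d^2\log(eN/d)}{\gamma^2}+\frac{d^{3/2}\log(eN/d)}{\gamma}.$$

This proves the claim when $d\le\sqrt N$.

*Complements of matchings.* If $d>\sqrt N$, let $p$ be the largest even number not exceeding $\min\{d,N-2\}$. Let $\mathcal H$ consist of the complements of the perfect matchings on $p$ nodes. Then $r=p-2$, the nontrivial eigenvalues are $0$ and $-2$, and $\log|\mathcal H|\ge\log(p/2)!\gtrsim p\log N$. Lemma 3 with $\lambda=2$ gives the remaining bound $n\gtrsim d^2\log N/\gamma^2$. $\blacksquare$

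### B.2 Counting the Competitors

**Lemma 4 (Graphs in a spectral ball).** *There are absolute constants $K_0,K$ such that, for every $G\in\mathcal G_{N,d}$ and $T\ge0$,*

$$\#\{G'\in\mathcal G_{N,d}:H(A_{G'}-A_G)\le T\}\le2e^{K_0T}, \tag{5}$$

$$\sum_{G'\in\mathcal G_{N,d}\setminus\{G\}}e^{-KH(A_{G'}-A_G)}\le N^{-10}. \tag{6}$$

*Proof.* Let $\mathcal F$ be the family of edge sets counted in (5). By (F4), it is enough to count the edge sets $E$ that $\mathcal F$ shatters.

Fix such an $E$, and let $d_i$ be the degree of node $i$ in $E$. Since $E$ lies inside a member of $\mathcal F$, we have $d_i\le d$. Let $E_k$ consist of the edges $\{i,j\}\in E$ with $2^k\le\max\{d_i,d_j\}<2^{k+1}$. For $2^k\le d$, put $\omega_k=\log(eN/2^k)\in[1,u]$, and define

$$R(E)=\sum_k\omega_k|E_k|.$$

*Step 1: a shattered set has $R(E)\lesssim T$.* The graph $E_k$ has maximum degree below $2^{k+1}$. Choose a bipartite subgraph $E_k'$ containing at least half of its edges. By (F5), $E_k'$ has a signed adjacency matrix $S_k$ with $\|S_k\|\le2\sqrt{2^{k+1}}$. Set

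$$W=\sum_k\omega_kS_k,\qquad R'=\sum_k\omega_k|E_k'|\ge R(E)/2.$$

The $S_k$ have disjoint supports, so $\|W\|_F^2\le2uR'$. With $x_k=d/2^k\ge1$,

$$2^{k/2}\omega_k=\sqrt{d/x_k}\,\big(\log(eN/d)+\log x_k\big)\le v\,x_k^{-1/2}(1+\log x_k).$$

The $x_k$ form a geometric sequence. Summing over $k$ gives $\|W\|\le K_1v$ for an absolute $K_1$.

Let $X$ be symmetric with $H(X)\le T$. Split it spectrally as $X_1+X_2$, where $X_1$ carries the eigenvalues of modulus at most $v/u$. Then $u\|X_1\|_F^2\le T$ and $v\|X_2\|_1\le T$. Therefore

$$|\langle W,X\rangle|\le\|W\|_F\|X_1\|_F+\|W\|\|X_2\|_1\le\sqrt{2R'T}+K_1T. \tag{7}$$

As $E$ is shattered, there are $G_+,G_-\in\mathcal F$ that meet $E$ in exactly the positive and exactly the negative edges of $W$, respectively. Since $W$ is supported on $E$, we have $\langle W,A_{G_+}-A_{G_-}\rangle=2R'$. Applying (7) to $A_{G_+}-A_G$ and to $A_{G_-}-A_G$ gives

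$$R'\le\sqrt{2R'T}+K_1T\le R'/2+(1+K_1)T.$$

Thus $R(E)\le4(1+K_1)T$.

*Step 2: few edge sets have small $R(E)$.* Assign each edge of $E$ to an endpoint of larger degree, breaking ties by label. Let $O_i$ be the set of other endpoints of the edges assigned to $i$, and let $o_i=|O_i|$. The sequence $(O_i)$ determines $E$. Define

$$\ell=\sum_io_i\log(eN/o_i),$$

where terms with $o_i=0$ vanish. An edge assigned to $i$ has weight $\omega_k\ge\log(eN/d_i)$. Also $o_i\log(d_i/o_i)\le d_i/e$. Hence

$$\ell\le R(E)+2|E|/e\le2R(E)\le8(1+K_1)T.$$

Now sum over all sequences $(O_i)$ of subsets of the nodes. We have $\binom No\le(eN/o)^o$ and $(eN/o)^o\ge eN$ for $1\le o\le N$, so

$$\sum_{(O_i)}e^{-3\ell}\le\Big(1+\sum_{o=1}^N(eN/o)^{-2o}\Big)^N\le\Big(1+\frac1{e^2N}\Big)^N<2.$$

At most $2e^{24(1+K_1)T}$ sequences can therefore satisfy $\ell\le8(1+K_1)T$. This proves (5).

*Step 3: summation.* By Lemma 1, each $G'\ne G$ satisfies $ju/2\le H(A_{G'}-A_G)<(j+1)u/2$ for some integer $j\ge1$. With $K=2K_0+24$, the sum in (6) is at most

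$$\sum_{j\ge1}2e^{K_0ju-Kju/2}=2\sum_{j\ge1}(eN)^{-12j}\le N^{-10}.\qquad\blacksquare$$

### B.3 The Upper Bound

**Lemma 5 (Error of one test).** *Suppose the $n$ snapshots are drawn from $\mathcal N(0,\Sigma)$, where $\Sigma$ is $\eta$-close to one of $C,C'$. The test (3) selects the other with probability at most*

$$\exp\Big(-\frac n2\sum_i\log\cosh\big((s_i(\log C'-\log C)/2-\eta)_+\big)\Big).$$

*Proof.* Suppose $\Sigma$ is $\eta$-close to $C$. Then $B\mathbf y$ has the law of $\operatorname{diag}(e^{-t_i/4})V^{1/2}\mathbf g$, where $\mathbf g$ is standard Gaussian and $e^{-\eta}I\preceq V\preceq e^\eta I$. By (F3), the quadratic part of $Q$, as a form in $\mathbf g$, has eigenvalues

$$\mu_i=\theta_ie^{-t_i/2}\sinh\tau_i,\qquad\theta_i\in[e^{-\eta},e^\eta].$$

If $\tau_i>0$, then $\theta_ie^{-t_i/2}\le e^{-\tau_i}$. If $\tau_i<0$, then $\theta_ie^{-t_i/2}\ge e^{-\tau_i}$. In all cases,

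$$1-\mu_i\ge1-e^{-\tau_i}\sinh\tau_i=e^{-\tau_i}\cosh\tau_i>0.$$

It follows that

$$\mathbb E\,e^{Q/2}=\prod_ie^{-\tau_i/2}(1-\mu_i)^{-1/2}\le\prod_i(\cosh\tau_i)^{-1/2}.$$

By independence and Markov's inequality, the error probability is at most $\prod_i(\cosh\tau_i)^{-n/2}$. Exchanging $C$ and $C'$ changes the sign of $Q$, so the same bound holds in the other case. To finish, apply (F1) and (F2) with the convex nondecreasing function $\phi(x)=\log\cosh((x/2-\eta)_+)$. $\blacksquare$

**Proof of Theorem 1(b).** Put $b=\gamma/(8d)$, so that $\eta=b/4$. Choose $c_2$ so large that $n\ge c_2n_\star$ implies $nb^2\ge64Ku$ and $nb\ge64Kv$.

Fix $G'\neq G$, and let $s_i=s_i(A_{G'}-A_G)$. By Lemma 5, Lemma 2 and (F2), the graph $G$ loses to $G'$ with probability at most $e^{-J}$, where

$$J=\frac n2\sum_i\log\cosh\big((bs_i-b/4)_+\big).$$

For $s_i\ge1/2$ we have $bs_i-b/4\ge bs_i/2$. Also $\log\cosh x\ge\frac14\min\{x^2,x\}$ for $x\ge0$. Using Lemma 1 in the last step,

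$$J\ge\frac n{32}\sum_{s_i\ge1/2}\min\{b^2s_i^2,bs_i\}\ge2K\sum_{s_i\ge1/2}h(s_i)\ge KH(A_{G'}-A_G).$$

By (6), $G$ wins all of its tests with probability at least $1-N^{-10}$. $\blacksquare$

### B.4 Partial Observability

**Proof of Theorem 2.** Put $\xi=(2+\kappa^2)\sqrt q$ and $\epsilon=\|A_{\mathcal S\mathcal S'}\|$. Let $\mathcal L_0=\mathcal L_G\oplus\mathcal L_{\mathcal S'}$, where $\mathcal L_{\mathcal S'}$ is the latent principal block of $\mathcal L$. Then

$$\mathcal L-\mathcal L_0=\begin{bmatrix}(1+\kappa^2)\operatorname{diag}(A_{\mathcal S\mathcal S'}\mathbf 1)&-A_{\mathcal S\mathcal S'}\\-A_{\mathcal S'\mathcal S}&0\end{bmatrix}.$$

By Cauchy–Schwarz, each row sum of $A_{\mathcal S\mathcal S'}$ is at most $\sqrt q\,\epsilon$. Hence $\|\mathcal L-\mathcal L_0\|\le\xi\epsilon$.

Let $d_{\max}$ be the largest weighted degree. Testing $\mathcal L$ on $\mathbf 1$ gives $m\le\kappa^2d_{\max}$, and its diagonal gives $M\ge(1+\kappa^2)d_{\max}$. Thus $(m/M)^\alpha\le e^{-\gamma}\le1/(4\xi)$, and (2) yields $\xi\epsilon\le m/(4\alpha)$. Both $\mathcal L$ and $\mathcal L_0$ are therefore at least $m'I$, where $m'=m(1-\frac1{4\alpha})$. By Bernoulli's inequality, $(m')^{\alpha+1}\ge m^{\alpha+1}/2$.

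We use the representation $X^{-\alpha}=\Gamma(\alpha)^{-1}\int_0^\infty t^{\alpha-1}e^{-tX}dt$ and Duhamel's bound $\|e^{-t\mathcal L}-e^{-t\mathcal L_0}\|\le te^{-tm'}\xi\epsilon$. Together they give

$$\|\mathcal L^{-\alpha}-\mathcal L_0^{-\alpha}\|\le\alpha(m')^{-\alpha-1}\xi\epsilon\le2\xi M^{-\alpha}.$$

Since $\mathcal L_G\preceq\mathcal L_{\mathcal S}$, we have $\mathcal L_0\preceq MI$. So $\mathcal L^{-\alpha}$ and $\mathcal L_0^{-\alpha}$ are both at least $M^{-\alpha}I$, and each is at most $1+2\xi$ times the other. Restricting to $\mathcal S$, the covariance of $\mathbf y_{\mathcal S}$ is $\log(1+2\xi)$-close to $C_G$. By (2), $\log(1+2\xi)\le\gamma/(32d)$, so Theorem 1(b) applies. $\blacksquare$

## Appendix C. Additional Proofs

### C.1 Covariance Powers

**Proof of Theorem 3(a).** Taking $c_4$ small ensures that $N$ is large. Let $G$ consist of a clique on three or four nodes, according to the parity of $N$, together with a perfect matching on the remaining nodes.

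A matched node has variance at least $\frac12\sigma^2\kappa^{-2\alpha}$. A clique node has variance at most $\sigma^2(2\kappa^2)^{-\alpha}$. Rescale so that matched nodes have variance $1$. Clique nodes then have variance at most $2^{1-\alpha}$. Write $Y_i\in\mathbb R^n$ for the $i$th row of $Y$, so that $F_{ij}=Y_i^\top\Theta Y_j$ for $i\neq j$.

Select one endpoint of each matching edge, and split the selected nodes into groups $\mathcal I$ and $\mathcal J$ of size at least $N/5$. Their rows are independent standard Gaussian vectors. Each half-space $\{x:\langle x,\theta\rangle\ge1\}$ with $\|\theta\|=1$ has probability greater than $0.15$. Half-spaces have VC dimension $n+1$, so the expected uniform deviation of their empirical frequencies in either group is $O(\sqrt{n/N})$ [24, Theorem 8.3.23]. For small $c_4$, with probability at least $0.95$, both groups meet every such half-space.

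On that event the convex hull of each group's rows contains the unit ball. By bilinearity, for every $\Theta$ simultaneously,

$$\max_{i\in\mathcal I,\,j\in\mathcal J}F_{ij}\ge\|\Theta\|,\qquad\min_{i\in\mathcal I,\,j\in\mathcal J}F_{ij}\le-\|\Theta\|.$$

All of these pairs are non-edges.

For a fixed clique edge $\{k,l\}$, we have $\mathbb E\|Y_k\|\|Y_l\|\le n2^{1-\alpha}\le2c_4$. For small $c_4$, with probability at least $0.95$, $\|Y_k\|\|Y_l\|\le1$, and then $|F_{kl}|\le\|\Theta\|$ for every $\Theta$. On the intersection of the two events, none of $F$, $-F$, $(|F_{ij}|)$ ranks this edge strictly above all non-edges. $\blacksquare$

**Proof of Theorem 3(b).** For $n\ge c_5N$, we have $\frac12C_G\preceq\widehat C\preceq2C_G$ with probability at least $1-2e^{-N}$ [24, Theorem 4.6.1]. Since $\alpha>1$, the map $X\mapsto X^{-1/\alpha}$ reverses the semidefinite order. Hence

$$2^{-1/\alpha}\mathcal L_G\preceq(\widehat C/\sigma^2)^{-1/\alpha}\preceq2^{1/\alpha}\mathcal L_G.$$

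The middle matrix differs from $\mathcal L_G$ in operator norm by at most $\|\mathcal L_G\|/\alpha\le2d/\gamma<1/2$. Its edge entries lie below $-1/2$, and its non-edge entries lie above $-1/2$. $\blacksquare$

### C.2 Unknown Exponent

We first show that a change of exponent and scale cannot imitate a change of graph.

**Lemma 6 (Separation across exponents).** *For fixed $d$ and $\kappa$ there is a $c_0>0$ such that, for all $N$, all distinct $G,G'\in\mathcal G_{N,d}$, all $\beta\in(0,1]$ and all $t\in\mathbb R$,*

$$\|\beta\log\mathcal L_G+tI-\log\mathcal L_{G'}\|\ge c_0.$$

*Proof.* Suppose the norm tends to $0$ along a sequence of examples. By (1), $t$ stays bounded, so we may assume that $t$ converges and $\beta\to\beta_*\in[0,1]$. Exponentiating gives $\mathcal L_{G'}=e^t\mathcal L_G^\beta+o(1)$ in operator norm.

Put $M=(2+\kappa^2)d$ and $P=I-\mathcal L_G/M$. This matrix is entrywise nonnegative, its off-diagonal part is $A_G/M$, and $\|P\|\le1-\kappa^2/M$. By the binomial series, uniformly in $i\ne j$,

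$$(A_{G'})_{ij}=e^tM^\beta\sum_{k\ge1}a_k(P^k)_{ij}+o(1),\qquad a_k=\frac{\beta}{k!}\prod_{l=1}^{k-1}(l-\beta). \tag{8}$$

Here $a_1=\beta$, and $0\le a_k\le\beta(1-\beta)$ for $k\ge2$.

*Case $\beta_*\in\{0,1\}$.* Equation (8) becomes $(A_{G'})_{ij}=a\,(A_G)_{ij}+o(1)$ for a constant $a$. Both matrices are nonzero with entries in $\{0,1\}$. So eventually $G=G'$, a contradiction.

*Case $0<\beta_*<1$.* If $i$ and $j$ are at distance $k\le d+1$ in $G$, then $(P^k)_{ij}\ge M^{-k}$, so the right side of (8) is bounded away from zero. Eventually all such pairs are edges of $G'$. Pairs in different components of $G$ are eventually non-edges of $G'$.

A component of $G$ with more than $d+1$ nodes would now give a node of degree at least $d+1$ in $G'$. So every component of $G$ has at most $d+1$ nodes, and $G'$ is the disjoint union of the cliques on these components.

Finally, $\mathcal L_G=e^{-t/\beta}\mathcal L_{G'}^{1/\beta}+o(1)$. By symmetry, $\mathcal L_{G'}^{1/\beta}$ has equal off-diagonal entries within each clique. Every component of $G$ contains an edge, so it must itself be a clique. Again $G=G'$, a contradiction. $\blacksquare$

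**Proof of Theorem 4.** For large $c_{d,\kappa}$, the range of $\alpha$ is empty unless $N$ is large. Write $\theta=(\alpha,\log\sigma^2)$, and let $C_{G,\theta}$ be the corresponding covariance.

For fixed $G$ these matrices commute, and $\|\log\mathcal L_G\|$ is bounded in terms of $d$ and $\kappa$. Hence the parameter range contains a grid of $O_{d,\kappa}(N^3)\le N^4$ points such that every $C_{G,\theta}$ is $1$-close to $C_{G,\bar\theta}$ for some grid point $\bar\theta$.

The candidates are the pairs consisting of a graph and a grid point. Run the test (3), with $\eta=1$, between every two candidates whose graphs differ. Return the graph of a candidate that wins all of its tests. Any two such candidates have the same graph, so it is enough to show that $(G,\bar\theta)$ wins all of its tests.

Fix a grid point $\theta'$, with exponent $\alpha'$, and set

$$Z_{G'}=\log C_{G',\theta'}-\log C_{G,\bar\theta},\qquad\Psi(Z)=\sum_i(s_i(Z)-4)_+.$$

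Since $\log\cosh x\ge(x-1)_+$ for $x\ge0$, Lemma 5 bounds the probability of losing to $(G',\theta')$ by $e^{-\Psi(Z_{G'})/4}$.

Let $G^*$ minimize $\Psi(Z_{G'})$ over $G'\neq G$. Dividing $Z_{G^*}$ by the larger of the two exponents and applying Lemma 6 gives $\|Z_{G^*}\|\ge c_0c_{d,\kappa}\log N$. So $G^*$ contributes at most $N^{-10}$ when $c_{d,\kappa}$ is large.

Now let $G'\notin\{G,G^*\}$, and put $s_i=s_i(A_{G'}-A_{G^*})$ and $b'=\alpha'/(8d(1+\kappa^2))$. For large $c_{d,\kappa}$ we have $b'\ge\max\{16,16Kv\}$. The function $\Psi$ is convex and even on symmetric matrices. The minimality of $G^*$, Lemma 2 with (F2), and Lemma 1 then give

$$\Psi(Z_{G'})\ge\Psi\Big(\frac{Z_{G'}-Z_{G^*}}2\Big)\ge\sum_i(b's_i-4)_+\ge\frac{b'}{2v}\sum_{s_i\ge1/2}h(s_i)\ge4KH(A_{G'}-A_{G^*}).$$

By (6), centered at $G^*$, these graphs contribute at most $N^{-10}$ in total. Summing over the grid bounds the failure probability by $2N^{-6}\le1/N$. $\blacksquare$

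## References

[1] A. Santos, T. Santos, C. Rodrigues and J. M. F. Moura, "The powers of precision: Structure-informed detection in complex systems—from customer churn to seizure onset," arXiv:2601.21170, 2026.

[2] W. Wang, M. J. Wainwright and K. Ramchandran, "Information-theoretic bounds on model selection for Gaussian Markov random fields," *IEEE ISIT*, 2010.

[3] S. Misra, M. Vuffray and A. Y. Lokhov, "Information theoretic optimal learning of Gaussian graphical models," *COLT*, 2020.

[4] J. Kelner, F. Koehler, R. Meka and A. Moitra, "Learning some popular Gaussian graphical models without condition number bounds," *NeurIPS*, 2020; arXiv:1905.01282.

[5] C. Peng and X. Shen, "Robust latent variable graphical models: Exact recovery and fundamental limits," arXiv:2610.27010, 2026.

[6] Y. Dagan, C. Daskalakis, N. Dikkala and A. V. Kandiros, "Learning Ising models from one or multiple samples," *STOC*, 2021.

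[7] V. Borovitskiy, I. Azangulov, A. Terenin, P. Mostowsky, M. P. Deisenroth and N. Durrande, "Matérn Gaussian processes on graphs," *AISTATS*, 2021.

[8] S. Segarra, A. G. Marques, G. Mateos and A. Ribeiro, "Network topology inference from spectral templates," arXiv:1608.03008, 2016.

[9] B. Pasdeloup, M. Rabbat, V. Gripon, D. Pastor and G. Mercier, "Graph reconstruction from the observation of diffused signals," arXiv:1605.05251, 2016.

[10] T. Li, L. Werner and S. H. Low, "Learning graphs from linear measurements: Fundamental trade-offs and applications," arXiv:1909.05487, 2019.

[11] L. Birgé, "Approximation dans les espaces métriques et théorie de l'estimation," *Z. Wahrsch. Verw. Gebiete*, vol. 65, 1983.

[12] R. Bhatia, "On the exponential metric increasing property," *Linear Algebra Appl.*, vol. 375, 2003.

[13] N. Srebro and A. Shraibman, "Rank, trace-norm and max-norm," *COLT*, 2005.

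[14] A. Pajor, *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

[15] A. W. Marcus, D. A. Spielman and N. Srivastava, "Interlacing families I: Bipartite Ramanujan graphs of all degrees," *Ann. of Math.*, vol. 182, 2015.

[16] V. Gupta, A. Iosevich, J. Iosevich, B. Song and H. Tian, "Edge complexity of graphs," arXiv:2607.15598, 2026.

[17] N. Alon, P. Frankl and V. Rödl, "Geometrical realization of set systems and probabilistic communication complexity," *FOCS*, 1985.

[18] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[19] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

[20] N. Cook, L. Goldstein and T. Johnson, "Size biased couplings and the spectral gap for random regular graphs," *Ann. Probab.*, vol. 46, 2018.

[21] K. Tikhomirov and P. Youssef, "The spectral gap of dense random regular graphs," *Ann. Probab.*, vol. 47, 2019; arXiv:1610.01765.

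[22] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, vol. 195, 2008.

[23] G. P. Egorychev, "The solution of van der Waerden's problem for permanents," *Adv. Math.*, vol. 42, 1981.

[24] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
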